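# Differential Graph Models without Labels: The Sample Complexity of Finding Rewired Nodes in Centered Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential network analysis compares samples whose conditions are known. We study what can be learned when the conditions are hidden and their number is unrestricted. Each observation is a centered $d$-dimensional Gaussian vector with its own random precision matrix, which may be dense and has eigenvalues bounded away from zero and infinity. At most $m$ rows of this matrix vary over the population, each with total variance at least $\beta^2$. We prove that, for $d\ge16$, $2\le m\le d/2$ and small $\beta$, order $m^4\beta^{-8}\log d$ observations are necessary and sufficient to identify these rows. A polynomial time estimator attains this bound up to logarithmic factors. Its guarantee extends to elliptical data in sufficiently high dimension, and to Gaussian copula data with common margins. The varying edges are not identifiable in general. With two equally likely conditions and a bounded number of changed entries, each of size at least $\beta$, the edges can be recovered from order $\beta^{-4}\log d$ observations, which is optimal.

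## 1 Introduction

The interactions among genes can depend on the state of the organism. A differential graph records this dependence through the difference $\Delta^*$ of two precision matrices. When $\Delta^*$ is sparse, it can be estimated directly, even if both networks are dense [20, 18, 19].

These methods must be told which observation belongs to which condition, and such labels are often unavailable. The ovarian cancer study analyzed by Xu and Gu [18] illustrates the difficulty. Its six subtypes were obtained by clustering the expression data [14], and were merged into two groups before the networks were compared. Subtypes that differ only in their interactions can escape such a clustering. There may also be too many subtypes for any one of them to be sampled twice. The main output of that analysis is a short list of rewired genes, so it is natural to ask whether this list can be found without the groups.

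In this paper, every subject has its own unobserved precision matrix and contributes one centered Gaussian observation. The precision matrices have bounded spectrum and agree outside the rows and columns of at most $m$ nodes. The row of each such node has total variance at least $\beta^2$. Nothing else is assumed about their distribution. For $d\ge16$, $2\le m\le d/2$ and small $\beta$, we prove that the sample complexity of recovering these nodes is

$$n\asymp \frac{m^4\log d}{\beta^8}.$$

The bound involves neither the number of conditions, nor their frequencies, nor the sparsity of the shared network. It holds although the mixture itself, and even the set of varying edges, is not identifiable.

The exponent 8 comes from a cancellation. An edge that fluctuates with variance $\eta$ changes a fourth cumulant by order $\eta$. Fluctuations of size $\eta$ in the variance of one endpoint can cancel this effect, and in fact all effects of order $\eta$ on the distribution. Those fluctuations produce a cumulant of order $\eta^2$, which is a sum of squares and cannot be cancelled in turn. Detecting it takes order $\eta^{-4}$ observations, and the least favorable value is $\eta\asymp\beta^2/m$.

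Section 2 reviews related work. Section 3 introduces the model and the estimators, Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

**Notation** Let $e_j$ be the $j$-th coordinate vector, $E_j=e_je_j^\top$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. We write $\|A\|_2$ and $\|A\|_F$ for the spectral and Frobenius norms. The entrywise $\ell_0$, $\ell_1$ and $\ell_\infty$ norms are $\|A\|_{0,0}$, $\|A\|_{1,1}$ and $\|A\|_{\infty,\infty}$. Vectors and matrices indexed by a subset of nodes are padded with zeros when needed. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. Throughout, $d\ge2$. Positive constants $c,C$ depend only on $K$ in Assumption 4.1 and may change between lines.

## 2 Related Work

With labels, direct estimators of $\Delta^*$ were developed in [20, 18, 19], and changes located at a few nodes were studied in [12, 6]. Without labels, the EM analysis of [8] assumes a fixed number of sparse networks and a good initial value.

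General methods for Gaussian mixtures estimate the components, at a cost that deteriorates with their number $k$. For location mixtures, the optimal error is $n^{-1/(4k-2)}$ [10, 17]. For centered components, [1] gives a clustering algorithm under separation, with a cost polynomial in $d$ and dependent on the smallest weight. For two components, moment methods give entrywise estimates from a number of observations logarithmic in $d$ [9]. They were combined with sparse discriminant estimation in [2], and our result for two conditions follows that plan.

Our model is a sparse instance of non-Gaussian component analysis [3]. Excess kurtosis of scale mixtures is classical. Kurtosis is used for feature selection in two-component mixtures in [16], and correlations between squared variables are used to screen for hidden changes in correlation in [21]. We also borrow iterated screening [7], the median of means, and Winsorized normal scores [11]. We are not aware of an earlier sample complexity bound for locating network changes that is uniform over all mixing distributions.

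## 3 Differential Graph Models without Labels

### 3.1 The Model

**Definition 3.1.** Let $\Theta$ be a random $d\times d$ positive definite matrix, and let $X\mid\Theta\sim N(0,\Theta^{-1})$. We observe $n$ independent copies of $X$. The *differential graph* is the set of pairs $(j,k)$ for which $\Theta_{jk}$ is not almost surely constant. The *strength* of node $j$ and the set of *rewired nodes* are

$$\beta_j=\Big(\sum_{k=1}^d\operatorname{Var}(\Theta_{jk})\Big)^{1/2},\qquad V=\{j:\beta_j>0\}.$$

If $\Theta$ equals $\Theta_1$ or $\Theta_2$ with probability $1/2$ each, the differential graph is the support of $\Delta^*=\Theta_2-\Theta_1$, and $\beta_j=\|\Delta^*e_j\|_2/2$.

### 3.2 A Fourth Order Score

Let $\Sigma=\mathbb E XX^\top$ and $D=\Theta^{-1}-\Sigma$. For symmetric $A,B$ and an independent copy $X'$ of $X$, define

$$W_{A,B}=\tfrac12(X^\top AX-X'^\top AX')(X^\top BX-X'^\top BX')-2(X^\top AX')(X^\top BX').$$

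Its mean is $\operatorname{Cov}(X^\top AX,X^\top BX)-2\operatorname{tr}(A\Sigma B\Sigma)$. Conditioning on $\Theta$ and using $\mathbb ED=0$ gives

$$\kappa(A,B):=\mathbb EW_{A,B}=\mathbb E\big[\langle A,D\rangle\langle B,D\rangle\big]+2\,\mathbb E\operatorname{tr}(ADBD).\tag{3.1}$$

For $A\succeq0$ we have $\kappa(A,A)\ge\mathbb E\langle A,D\rangle^2$, and we define the score

$$h(A)=\sqrt{\kappa(A,A)}+\max_k|\kappa(A,E_k)|.$$

To estimate it, arrange the observations in disjoint pairs and split the pairs into $L$ equal blocks. Let $\widehat\kappa(A,B)$ be the median of the block averages of $W_{A,B}$. Define $\widehat h$ by substituting $\widehat\kappa$ for $\kappa$, with the positive part taken under the square root.

### 3.3 The Estimators

For disjoint sets $U,J$ with $J\neq\emptyset$, let

$$r_l=e_l-\Sigma_{UU}^{-1}\Sigma_{Ul},\qquad A_{U,J}=\frac1{|J|}\sum_{l\in J}r_lr_l^\top .$$

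Thus $r_l^\top X$ is the residual of $X_l$ after linear regression on $X_U$.

A batch of observations tests $(U,J)$ as follows. Its first half gives the sample second moment matrix $\widehat\Sigma$, and hence a plug-in matrix $\widehat A_{U,J}$. Its second half gives $\widehat h$. The pair is *flagged* if

$$\widehat h(\widehat A_{U,J})>\tau:=c_0\beta^2/m,$$

where $c_0\le1$ is a small constant and $m,\beta$ are as in Assumption 4.2 below.

**Exhaustive estimator.** Use the whole sample as one batch, with $L=\lceil64|J|\log d\rceil$. Let $\widehat V$ be a smallest set $U$ with $|U|\le m$ such that no pair $(U,J)$ with $|J|\le m$ is flagged. If there is no such set, the output is arbitrary.

**Screening estimator.** Let $T=\lceil C\log(em/\beta)\rceil$ and $L=\lceil8\log(8d^3(T+1))\rceil$, and split the sample into $T+1$ batches.

1. Start from $U=\emptyset$.
2. For each of the first $T$ batches, add to $U$ every $l$ for which $(U,\{l\})$ is flagged.
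3. Using the last batch, output the set $\widetilde V$ of all $j\in U$ for which $(U\setminus\{j\},\{j\})$ is flagged.

This procedure runs in time polynomial in $n$ and $d$.

## 4 Main Theory

**Assumption 4.1.** For a fixed $K>1$, the eigenvalues of $\Theta$ lie in $[1/K,K]$ almost surely.

**Assumption 4.2.** We have $|V|\le m\le d$, and $\beta_j\ge\beta$ for all $j\in V$, where $0<\beta\le1$.

The estimators are given $K$, $m$ and $\beta$. Our main result is the following pair of bounds.

**Theorem 4.3.** Under Assumptions 4.1 and 4.2, if $n\ge Cm^4\beta^{-8}\log d$, then $\widehat V=V$ with probability at least $1-1/d$.

**Theorem 4.4.** Let $d\ge16$, $2\le m\le d/2$, $\beta\le c$ and $n\le cm^4\beta^{-8}\log d$. For every estimator of $V$, there is a finitely supported law of $\Theta$ satisfying Assumptions 4.1 and 4.2 under which the estimator errs with probability at least $1/2$.

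**Remark 4.5.** An unknown common mean can be removed by replacing pairs of observations with $(X-X')/\sqrt2$; see the start of Appendix A. Some restriction on the means is necessary. If a subject with precision matrix $\Theta$ had a mean drawn from $N(0,KI-\Theta^{-1})$, the pooled law would be $N(0,KI)$ whatever the law of $\Theta$.

We next turn to polynomial time estimation and to semiparametric data.

**Theorem 4.6.** Suppose Assumptions 4.1 and 4.2 hold and

$$n\ge C\,\frac{m^4}{\beta^8}\,\log\frac{em}{\beta}\,\log\frac d\beta .$$

In each of the following settings, a polynomial time procedure outputs $V$ with probability at least $1-1/d$.

(a) We observe copies of $X$. The procedure is the screening estimator.

(b) We observe copies of $\xi X$, where $\xi>0$ is an arbitrary random variable that may depend on $(X,\Theta)$, and $d\ge Cm^4\beta^{-8}$.

(c) The matrix $\Theta^{-1}$ has unit diagonal almost surely, and we observe copies of $(f_1(X_1),\dots,f_d(X_d))$ for unknown strictly increasing functions $f_j$.

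Setting (b) allows each condition to have its own elliptical generator, with no moment assumption. Setting (c) is a mixture of Gaussian copulas with common margins, so that no single variable carries information about the condition.

The next result explains why the target is a set of nodes.

**Proposition 4.7.** For every $K>1$ and $2\le m\le d$, there are two laws of $\Theta$ that satisfy Assumption 4.1, have $V=\{1,\dots,m\}$, and give the same law of $X$. The differential graph of the first contains every edge within $V$. That of the second contains no off-diagonal pair.

With two conditions, the edges can be recovered.

**Theorem 4.8.** Suppose Assumption 4.1 holds and $\Theta$ equals $\Theta_1$ or $\Theta_2$ with probability $1/2$ each.

(a) Suppose $\Delta^*\ne0$, $\|\Delta^*\|_{0,0}\le s$, $\|\Delta^*\|_{1,1}\le M$ and $\|\Delta^*\|_F^2\ge\gamma\|\Delta^*\|_{1,1}$, for known $M,\gamma>0$. If $n\ge C\gamma^{-4}\log d$, a polynomial time estimator satisfies, with probability at least $1-1/d$,

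$$\min_\pm\|\widehat\Delta\pm\Delta^*\|_F\le\frac{C(1+M)}{\gamma}\sqrt{\frac{s\log d}{n}}.$$

If every nonzero entry has magnitude at least $\beta$, one may take $\gamma=\beta$. Thresholding at $\beta/2$ then recovers the differential graph once $n\ge C(1+M)^2s\beta^{-4}\log d$.

(b) Let $d\ge16$, $\beta\le c$ and $n\le c\beta^{-4}\log d$. Every estimator of the differential graph errs with probability at least $1/2$ on some model with one changed edge of magnitude $\beta$.

**Remark 4.9.** For a bounded number of changes, the sample complexity scales as $\beta^{-2}\log d$ with labels. It scales as $\beta^{-4}\log d$ with two equally likely hidden conditions. For node recovery with arbitrarily many hidden conditions, it scales as $\beta^{-8}\log d$. We do not claim that Theorem 4.8 is sharp in $s$ or $M$.

## 5 Conclusions

For centered Gaussian mixtures with bounded spectrum, rewired nodes can be found without labels and without learning the mixture. The optimal sample size has order $m^4\beta^{-8}\log d$ in the range of Theorem 4.4.

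Three questions remain open. We do not know whether the logarithmic loss of the screening estimator is necessary in polynomial time. Theorem 4.6 treats unknown generators and unknown margins separately, whereas the transelliptical model of [18] has both. Finally, the optimal exponent of $\beta$ for a fixed number of conditions larger than two is not determined here.

## A Proof of Main Theorems

Let $\Gamma=\Sigma^{-1}D\Sigma^{-1}$ and $g_j=(\mathbb E\|\Gamma e_j\|_2^2)^{1/2}$. By Lemma B.1,

$$\Gamma\text{ vanishes outside }V\times V,\qquad \frac{\beta}{2K^2}\le g_j\le K^3\quad(j\in V).\tag{A.1}$$

The guarantees for $\widehat V$ and $\widetilde V$ use only (A.1), the bound $|V|\le m$, and conditional Gaussianity with eigenvalues in $[1/K,K]$. These properties also hold for $(X-X')/\sqrt2$. Indeed, differencing leaves $\Sigma$ unchanged and replaces $\Gamma$ by the average of two independent copies. This divides $g_j$ by $\sqrt2$, and Lemma B.1 leaves a factor 2 to spare.

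For $A=q^{-1}\sum_{i=1}^qa_ia_i^\top$, define

$$\operatorname{sig}(A)=\max_k\frac1q\sum_i\mathbb E(e_k^\top Da_i)^2,\qquad \operatorname{leak}(A)=\frac1q\sum_i\|(\Sigma a_i)_V\|_2^2 .$$

Fix $U$, let $J_0=V\setminus U$, and let $S$ be the Schur complement of $\Sigma_{UU}$ in $\Sigma$. On $U^c$ its eigenvalues lie in $[1/K,K]$, and $\Sigma r_l=Se_l$. Put

$$F_l=\Gamma\Sigma r_l=\sum_{j\in J_0}S_{jl}\Gamma e_j .$$

Since $(Dr_l)_V=\Sigma_{VV}(F_l)_V$, averaging over $k\in V$ bounds the maximum in $\operatorname{sig}$ from below. Hence

$$\operatorname{leak}(A_{U,J})=\frac{\|S_{J_0J}\|_F^2}{|J|},\qquad \operatorname{sig}(A_{U,J})\ge\frac{\sum_{l\in J}\mathbb E\|F_l\|_2^2}{K^2m|J|}.\tag{A.2}$$

Also, $\sum_{l\in J_0}\mathbb E\|F_l\|_2^2\ge K^{-2}\sum_{j\in J_0}g_j^2$. Thus

$$\operatorname{sig}(A_{U,J_0})\ge\frac{\beta^2}{4K^8m}\qquad\text{if }J_0\ne\emptyset.\tag{A.3}$$

Call the test of $(U,J)$ *correct* if both of the following implications hold:

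$$\text{flagged}\ \Rightarrow\ \operatorname{leak}(A_{U,J})\ge c_1\tau,\qquad \text{not flagged}\ \Rightarrow\ \operatorname{sig}(A_{U,J})\le C_1\tau .$$

The constants $c_1,C_1$ come from Lemma B.4 and do not depend on $c_0$. Choose $c_0$ so that $C_1\tau\le\beta^2/(16K^8m)$. By (A.2) and (A.3), a correct test has two properties:

- It never flags $(U,J)$ when $V\subseteq U$.
- It always flags $(U,V\setminus U)$ when $V\not\subseteq U$.

We repeatedly use $m\le1/\tau$.

*Proof of Theorem 4.3.* The hypothesis gives $n\ge C\tau^{-4}\log d$. Apply Lemma C.1 with a union bound. With probability at least $1-1/(2d)$, every principal submatrix of $\widehat\Sigma-\Sigma$ of order at most $2m$ has spectral norm at most $C\sqrt{m\log d/n}\le c_2\sqrt\tau$. Condition on the first half of the sample and on this event.

It suffices that the tests be correct for two kinds of pairs. The first are the pairs $(V,J)$ with $|J|\le m$. The second are the pairs $(U,V\setminus U)$ with $|U|\le|V|$ and $U\ne V$. If these tests are correct, $V$ is the only set of size at most $|V|$ with no flagged pair.

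A pair of the second kind with $|V\setminus U|=q$ has $|U\setminus V|\le q$. Hence the number of relevant pairs with $|J|=q$ is at most $d^q+d^q(d+1)^q\le d^{4q}$. Each such test uses $\lceil64q\log d\rceil$ blocks, and each block has at least $C_2/(q\tau^4)$ pairs of observations. By Lemma B.4, the probability that some relevant test is incorrect is at most

$$\sum_{q\ge1}d^{4q}(d+1)d^{-8q}\le\frac1{2d}.\qquad\square$$

*Proof of Theorem 4.4.* Fix $\epsilon\in(0,1/4]$ with $(1+\epsilon)^3\le K$. Let $k=m-1$, $V_0=\{1,\dots,k\}$ and $\eta=C_3\beta^2/k$, where $C_3$ is a large constant. Taking $\beta\le c$ makes $k\eta$ as small a constant as we need. On $\mathcal I=[1,1+\epsilon]$, define

$$b(t)=(t-1)(1+\epsilon-t)/\epsilon .$$

This function vanishes at both endpoints, and satisfies $0\le b\le\epsilon/4$ and $|b'|\le1$.

**Step 1: the models.** Let $(t,z)$ have density

$$Z^{-1}\exp\{\eta b'(t)z^2\}\tag{A.4}$$

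with respect to $\mathrm{Unif}(\mathcal I)\otimes N(0,1)$. Given $t$, the variable $z$ is $N(0,v)$ with $v=(1-2\eta b'(t))^{-1}$. Since $b'$ integrates to zero, $Z=1+O(\eta^2)$.

Given $(t,z)$, draw independently $w\sim N(0,\eta b(t)I_k)$ and $G\sim N(0,I_k)$. Put $\bar w=w\mathbb 1(\|w\|_2\le\epsilon)$. For $j\notin V_0$, let $P_j$ be the law of the vector with

$$X_j=z,\qquad X_{V_0}=\bar wz+\sqrt t\,G,$$

and with independent standard normal coordinates elsewhere.

Given $(t,w)$, this vector is centered Gaussian. It is obtained from independent coordinates with variances in $[(1+\epsilon)^{-1},1+\epsilon]$ by a shear of size at most $\epsilon$. So Assumption 4.1 holds. Its precision matrix satisfies

$$\Theta_{V_0V_0}=I_k/t,\qquad\Theta_{V_0j}=-\bar w/t,$$

and all rows outside $V_0\cup\{j\}$ are constant.

Each node in $V_0$ has squared strength at least $\operatorname{Var}(1/t)\ge c$. For node $j$, symmetry of $w$ gives

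$$\beta_j^2\ge c\,\mathbb E\|\bar w\|_2^2\ge c\big(\mathbb E\|w\|_2^2-\epsilon^{-2}\mathbb E\|w\|_2^4\big)\ge c'k\eta .$$

Thus $V=V_0\cup\{j\}$. For large $C_3$ and small $\beta$, all its strengths are at least $2\beta$.

Let $Q$ be the law with $X_{V_0}=\sqrt t\,G$ for $t\sim\mathrm{Unif}(\mathcal I)$, and with independent standard normal coordinates elsewhere. It does not depend on $j$. We claim that

$$\chi^2(P_j\|Q)\le C\eta^4.\tag{A.5}$$

For a signed measure $\mu$, write $\|\mu\|=\|d\mu/dQ\|_{L_2(Q)}$. By Jensen's inequality, this norm does not increase when one Markov kernel is applied to both $\mu$ and the reference measure.

Call the construction with $w$ in place of $\bar w$ the ideal one. Let $\mathcal B=\{\eta z^2>1/2\}\cup\{\|w\|_2>\epsilon\}$. Then $P_j=\mu_0-\mu_1+\mu_2$, where

- $\mu_0$ is the part of the ideal law arising from $\{\eta z^2\le1/2\}$;
- $\mu_1$ is the part of the ideal law arising from $\{\eta z^2\le1/2,\ \|w\|_2>\epsilon\}$;
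- $\mu_2$ is the part of $P_j$ arising from $\mathcal B$.

**Step 2: the cancellation.** In the ideal construction,

$$X_{V_0}\mid(t,z)\sim N(0,t'I_k),\qquad t'=t+\eta z^2b(t).$$

When $\eta z^2\le1/2$, the map $t\mapsto t'$ is an increasing bijection of $\mathcal I$. Its derivative is $1+x$, where $x=\eta z^2b'(t)\in[-1/2,1/2]$. By (A.4), on this region $(t',z)$ has density

$$Z^{-1}\frac{e^x}{1+x}=1+O\big(\eta^2(1+z^4)\big)$$

with respect to $\mathrm{Unif}(\mathcal I)\otimes N(0,1)$. The kernel that produces $X$ from $(t',z)$ maps this reference measure to $Q$. Therefore

$$\|\mu_0-Q\|^2\le C\eta^4+Ce^{-c/\eta},\qquad \mu_0\le CQ .$$

**Step 3: the remainders.** Since $\mathbb Ee^{\chi_k^2/4}=2^{k/2}$ and $k\eta$ is small, for every $t$,

$$\mathbb P(\|w\|_2>\epsilon\mid t)\le2^{k/2}e^{-\epsilon/\eta}\le e^{-\epsilon/(2\eta)}.$$

As $0\le\mu_1\le\mu_0\le CQ$, the quantity $\|\mu_1\|^2$ is at most $C$ times the total mass of $\mu_1$. Hence $\|\mu_1\|^2\le Ce^{-c/\eta}$.

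For $\mu_2$, adjoin $(t,w)$ to the sample space. Under $Q$, let $w$ given $t$ have the same law as above, independently of $X$. The density of $\mu_2$ is then $\mathbb 1_{\mathcal B}$, times (A.4), times the likelihood ratio of a Gaussian shift by $\bar wz$. The last factor has conditional second moment $\exp(\|\bar w\|_2^2z^2/t)\le e^{\epsilon^2z^2}$. We may assume $\eta\le1/32$, so Cauchy–Schwarz gives

$$\|\mu_2\|^2\le C\,\mathbb E_Q\big[\mathbb 1_{\mathcal B}\,e^{(2\eta+\epsilon^2)z^2}\big]\le C\,Q(\mathcal B)^{1/2}\le Ce^{-c/\eta}.$$

The triangle inequality now proves (A.5).

**Step 4: conclusion.** There are $N=d-k\ge\max(d/2,8)$ choices of $j$, and $\mathrm{KL}(P_j^{\otimes n}\|Q^{\otimes n})\le Cn\eta^4$. Also $\eta\le2C_3\beta^2/m$. By Lemma C.4, every estimator has average error at least $0.6$ when $n\le cm^4\beta^{-8}\log d$.

Finally, replace each law of $\Theta$ by a finitely supported weak approximation with atoms in its support. The Gaussian density is continuous in $L_1$ as a function of $\Theta$, on a compact set. So the laws of the sample converge in total variation. The strengths converge as well. A sufficiently close approximation satisfies both assumptions and leaves an average error of at least $1/2$. $\square$

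*Proof of Theorem 4.6.* Call $\widetilde X$ a *proxy* for $X$ if the two vectors can be coupled so that, for every unit vector $a$,

$$\|a^\top\widetilde X\|_{\psi_2}\le C,\qquad\|a^\top(\widetilde X-X)\|_{L_2}\le c_3\tau^2,\tag{A.6}$$

where $c_3$ is sufficiently small. We first show that screening applied to a proxy succeeds with probability at least $1-1/(2d)$. This includes (a).

**Correctness of the tests.** Suppose all tests in earlier rounds were correct. By (A.2),

$$\sum_{l\notin U}\operatorname{leak}(A_{U,\{l\}})\le K^2m ,$$

so each round has added at most $K^2m/(c_1\tau)$ nodes. Hence $|U|\le CmT/\tau\le C\tau^{-3}$.

The current batch is independent of $U$ and has at least $C\tau^{-4}\log(d(T+1))$ observations. By (A.6), $\|\mathbb E\widetilde X\widetilde X^\top-\Sigma\|_2\le Cc_3\tau^2$. Lemma C.1 therefore gives the covariance bound required by Lemma B.4 for all tests in this round, except with probability $1/(4d(T+1))$. By Lemma B.4 and the choice of $L$, some test is then incorrect with probability at most $1/(4d(T+1))$. By induction, all tests are correct with probability at least $1-1/(2d)$.

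**Progress in one round.** Let $\mathcal E=\sum_{j\in J_0}g_j^2$, where $J_0=V\setminus U$. The eigenvalue bounds on $S_{J_0J_0}$ give

$$\sum_{l\in J_0}\mathbb E\big[(\Gamma e_l)^\top F_l\big]\ge\frac{\mathcal E}K,\qquad\sum_{l\in J_0}\mathbb E\|F_l\|_2^2\le K^2\mathcal E .$$

If $l\in J_0$ is not flagged, then (A.1) and (A.2) give

$$\mathbb E\|F_l\|_2^2\le K^2mC_1\tau\le\frac{g_l^2}{4K^2}.$$

These nodes contribute at most $\mathcal E/(2K)$ to the first sum. Let $\mathcal E_1$ be the sum of $g_l^2$ over the flagged nodes of $J_0$. Cauchy–Schwarz gives $\mathcal E/(2K)\le K\sqrt{\mathcal E_1\mathcal E}$, so $\mathcal E_1\ge\mathcal E/(4K^4)$.

Thus each round multiplies $\mathcal E$ by at most $1-1/(4K^4)$. Initially $\mathcal E\le mK^6$. After $T$ rounds $\mathcal E<\beta^2/(4K^4)$, and (A.1) forces $V\subseteq U$. In the last step, $U\setminus\{j\}$ contains $V$ exactly when $j\notin V$. Hence $\widetilde V=V$.

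**Setting (b).** The vector $\widetilde X=\sqrt d\,X/\|X\|_2$ can be computed from $\xi X$. Let $\sigma^2=\operatorname{tr}(\Sigma)/d$. The model $X/\sigma$ satisfies our assumptions with $(K^2,\beta/K)$ in place of $(K,\beta)$, and we run screening with these values.

Write $X=\Theta^{-1/2}G$ with $G$ standard normal. Then

$$|a^\top\widetilde X|\le\sqrt{Kd}\,\frac{|a^\top\Theta^{-1/2}G|}{\|G\|_2}.$$

The uniform law on the sphere of radius $\sqrt d$ is sub-Gaussian with an absolute constant. This gives the first bound in (A.6). Next,

$$|a^\top(\widetilde X-X/\sigma)|\le|a^\top\widetilde X|\,\Big|1-\frac{\|X\|_2^2}{\sigma^2d}\Big|.$$

Since $D$ has rank at most $m$, we have $|\operatorname{tr}D|\le Km$. By Lemma C.2, the last factor has $L_4$ norm at most $C(d^{-1/2}+m/d)$. Hölder's inequality gives the second bound in (A.6) when $d\ge C\tau^{-4}$.

**Setting (c).** Use half of the sample to form the empirical distribution function of each coordinate. Clip its values to $[\alpha,1-\alpha]$, where $\alpha=c\tau^4/\log(e/\tau)$, and compose with $\Phi^{-1}$. Apply the resulting maps to the other half of the sample.

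On the latent scale, these maps have the form $z\mapsto z+u_j(z)$. By Lemma B.5, with probability at least $1-1/(2d)$,

$$|u_j(z)|\le C+|z|,\qquad\mathbb Eu_j(X_j)^2\le C\alpha\log(1/\alpha)\qquad\text{for all }j .$$

Condition on such maps. Given $\Theta$, each $X_j$ is standard normal, so $\bar u_j=u_j-\mathbb Eu_j(X_j)$ is conditionally centered. For a unit vector $a$ and real $\theta$, Lemma C.3 gives

$$\log\mathbb E\Big[e^{\theta\sum_ja_j\bar u_j(X_j)}\,\Big|\,\Theta\Big]\le\frac1K\sum_j\log\mathbb Ee^{K\theta a_j\bar u_j(X_j)}\le C\theta^2 .$$

Comparing second order terms at $\theta=0$ in the first inequality shows that the conditional variance is at most $CK\alpha\log(1/\alpha)$. This is at most $c_3^2\tau^4$ if the constant in $\alpha$ is small. Differences of transformed observations, divided by $\sqrt2$, are therefore proxies for $(X-X')/\sqrt2$. Apply screening to them. $\square$

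*Proof of Proposition 4.7.* Let $O$ be a Haar orthogonal $m\times m$ matrix and $\Lambda=\operatorname{diag}(K,1,\dots,1)$. In the first model, the covariance on $V$ is $O\Lambda O^\top$. In the second it is $tI_m$, with $t=e_1^\top O\Lambda O^\top e_1$. All other coordinates are independent standard normal variables.

For each $u\in\mathbb R^m$, the variable $u^\top O\Lambda O^\top u$ has the law of $t\|u\|_2^2$. So the two characteristic functions of $X$ agree. The precision matrices on $V$ are $I-(1-1/K)Oe_1e_1^\top O^\top$ and $I/t$, which have the stated differential graphs. $\square$

*Proof of Theorem 4.8.* (a) Let $\Sigma_i=\Theta_i^{-1}$ and $D_0=(\Sigma_1-\Sigma_2)/2$. Then $D=\pm D_0$ and $\Sigma_1\Delta^*\Sigma_2=2D_0$. With $\mu=\|D_0\|_{\infty,\infty}$,

$$2\mu\|\Delta^*\|_{1,1}\ge\langle\Delta^*,\Sigma_1\Delta^*\Sigma_2\rangle\ge K^{-2}\|\Delta^*\|_F^2 .$$

Hence $\mu\ge c\gamma$. Note also that $\gamma\le K$.

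Let $\mathcal U$ consist of the vectors $e_j$ and $(e_j\pm e_k)/\sqrt2$ for $j\ne k$. For $u\in\mathcal U$, put $t=u^\top D_0u$ and $w=D_0u$. Then $\max_{u\in\mathcal U}|t|\ge\mu$. By (3.1), the matrix $N(u)$ with entries $\kappa(uu^\top,(e_je_k^\top+e_ke_j^\top)/2)$ satisfies

$$N(u)=tD_0+2ww^\top,\qquad u^\top N(u)u=3t^2,\qquad N(u)u=3tw .$$

Estimate all these entries by medians of means with $C\log d$ blocks. With probability at least $1-1/d$, they and the entries of $\widehat\Sigma$ all have error at most $\delta=C\sqrt{\log d/n}$. The sample size condition gives $\delta\le c\mu^2$.

Choose $u$ to maximize $u^\top\widehat N(u)u$. Then $|t|\ge\mu/2$. After exchanging the two conditions if necessary, we may assume $t>0$. Define

$$\widehat t=\sqrt{u^\top\widehat N(u)u/3},\qquad\widehat w=\frac{\widehat N(u)u}{3\widehat t},\qquad\widehat D=\frac{\widehat N(u)-2\widehat w\widehat w^\top}{\widehat t}.$$

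We have $t\asymp\mu$, $\|w\|_\infty\le C\mu$ and $\|u\|_1\le\sqrt2$. It follows in turn that $\widehat t$, $\widehat w$ and $\widehat D$ have entrywise errors at most $C\delta/\mu$. Thus $\widehat\Sigma_1=\widehat\Sigma+\widehat D$ and $\widehat\Sigma_2=\widehat\Sigma-\widehat D$ have entrywise errors at most $\varepsilon=C\delta/\gamma\le1$.

As in [20], let $\widehat\Delta$ minimize $\|\Delta\|_{1,1}$ subject to

$$\|\widehat\Sigma_1\Delta\widehat\Sigma_2-2\widehat D\|_{\infty,\infty}\le\lambda:=C(1+M)\varepsilon .$$

For every matrix $H$,

$$\|\widehat\Sigma_1H\widehat\Sigma_2-\Sigma_1H\Sigma_2\|_{\infty,\infty}\le C\varepsilon\|H\|_{1,1}.$$

So $\Delta^*$ is feasible. Therefore $H=\widehat\Delta-\Delta^*$ satisfies $\|H\|_{1,1}\le\min(2M,2\sqrt s\|H\|_F)$ and $\|\Sigma_1H\Sigma_2\|_{\infty,\infty}\le C\lambda$. Consequently

$$K^{-2}\|H\|_F^2\le\langle H,\Sigma_1H\Sigma_2\rangle\le C\lambda\sqrt s\,\|H\|_F ,$$

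which is the stated bound. Support recovery follows once $\|H\|_F<\beta/2$.

(b) For $j=2,\dots,d$, take the covariance matrices $I\pm\rho(e_1e_j^\top+e_je_1^\top)$, where $2\rho/(1-\rho^2)=\beta$. Their inverses differ only at the edge $\{1,j\}$, by $\beta$. Relative to $N(0,I)$, the likelihood ratios for correlations $\rho_1$ and $\rho_2$ have inner product $(1-\rho_1\rho_2)^{-1}$. The mixture therefore has $\chi^2$ divergence $\rho^4/(1-\rho^4)\le C\beta^4$. Apply Lemma C.4. $\square$

## B Lemmas in the Proof of Main Theorems

**Lemma B.1.** Under Assumption 4.1, $\Gamma$ vanishes outside $V\times V$, $\|\Gamma\|_2\le K^3$, and $g_j\ge\beta_j/K^2$.

*Proof.* The norm bound follows from $\|D\|_2\le K$. We also have

$$\Gamma=\Sigma^{-1}\Theta^{-1}(\Sigma^{-1}-\Theta).$$

If $j\notin V$, then $\Theta e_j$ is a constant vector $\theta$. Averaging $\Theta^{-1}\theta=e_j$ gives $\theta=\Sigma^{-1}e_j$, so $\Gamma e_j=0$. Symmetry of $\Gamma$ gives the support claim. For every $j$,

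$$g_j^2\ge K^{-4}\,\mathbb E\|(\Theta-\Sigma^{-1})e_j\|_2^2\ge K^{-4}\beta_j^2.\qquad\square$$

**Lemma B.2.** For $A\succeq0$, we have $(2/K)\operatorname{sig}(A)\le h(A)\le C\operatorname{leak}(A)$.

*Proof.* By (3.1) and $|D_{kk}|\le K$,

$$2\,\mathbb E[e_k^\top DADe_k]=\kappa(A,E_k)-\mathbb E[\langle A,D\rangle D_{kk}]\le|\kappa(A,E_k)|+K\sqrt{\kappa(A,A)} .$$

This proves the first inequality.

For the second, $(\Sigma A\Sigma)_{VV}$ is positive semidefinite with trace $\ell=\operatorname{leak}(A)$. Since $D=\Sigma\Gamma\Sigma$ and $\Gamma$ is supported on $V\times V$,

$$|\langle A,D\rangle|\le K^3\ell,\qquad\operatorname{tr}(ADAD)\le K^6\ell^2,\qquad e_k^\top DADe_k\le K^8\ell .$$

Substitute these bounds into (3.1). $\square$

**Lemma B.3.** Fix $A\succeq0$ of rank at most $q\le1/\tau$, with $\|A\|_2\le C/q$. If each block has at least $C_2/(q\tau^4)$ pairs, for a large constant $C_2$, then with probability at least $1-(d+1)e^{-L/8}$,

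$$h(A)/2-\tau/4\le\widehat h(A)\le2h(A)+\tau/4 .$$

For $q=1$, the same holds when the observations are copies of a proxy.

*Proof.* We have $\operatorname{tr}A\le C$ and $\|A\|_F^2\le C/q$. Lemma C.2, applied conditionally on the precision matrices, gives $\mathbb EW_{A,E_k}^2\le C$ and

$$\mathbb EW_{A,A}^2\le C\big(\|A\|_F^4+\mathbb E\langle A,D\rangle^4\big)\le C\big(q^{-2}+\kappa(A,A)\big).$$

The last step uses $|\langle A,D\rangle|\le K\operatorname{tr}A$.

The block averages thus have variances at most $C\tau^2/C_2$ and $C(\tau^4+\tau^2\kappa(A,A))/C_2$, respectively. For large $C_2$, Chebyshev's inequality shows that their errors are at most $\tau/100$ and $(\tau^2+\kappa(A,A))/100$, each with probability at least $3/4$. By Hoeffding's inequality, each median satisfies the same bound except with probability $e^{-L/8}$. Taking square roots and a union bound proves the claim.

For $q=1$, each $W_{A,B}$ is a fixed quartic polynomial in four linear forms of bounded norm. Under (A.6), its second moment remains bounded. By Cauchy–Schwarz, its mean changes by at most $Cc_3\tau^2$. The same error bounds follow for small $c_3$. $\square$

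**Lemma B.4.** There are constants $c_1,C_1,c_2,C_2$, depending only on $K$, with the following property. Let $q=|J|\le m$, and suppose that

$$\|(\widehat\Sigma-\Sigma)_{U\cup J,\,U\cup J}\|_2\le c_2\sqrt\tau$$

and that each block has at least $C_2/(q\tau^4)$ pairs. Conditionally on $\widehat\Sigma$, the test of $(U,J)$ is correct with probability at least $1-(d+1)e^{-L/8}$. For $q=1$, this also holds for a proxy.

*Proof.* Let $R$ and $\widehat R$ have columns $r_l$ and $\widehat r_l$, for $l\in J$. Perturbation of the inverse gives $\|R\|_2\le C$ and $\|\widehat R-R\|_2\le Cc_2\sqrt\tau$. So Lemma B.3 applies to $\widehat A=\widehat R\widehat R^\top/q$.

The quantities $\sqrt{\operatorname{sig}}$ and $\sqrt{\operatorname{leak}}$ are seminorms of $R$, each bounded by $C\|R\|_2$. Their values at $\widehat A$ and at $A_{U,J}$ therefore differ by at most $Cc_2\sqrt\tau$.

If the pair is flagged, then $h(\widehat A)\ge3\tau/8$, and Lemma B.2 gives $\operatorname{leak}(\widehat A)\ge c\tau$. Otherwise $h(\widehat A)\le5\tau/2$, and Lemma B.2 gives $\operatorname{sig}(\widehat A)\le C\tau$. For small $c_2$, both bounds transfer to $A_{U,J}$. $\square$

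**Lemma B.5.** Let $0<\alpha<1/4$. For $j\le d$, let $\widehat F_j$ be the empirical distribution function of $N\ge C\alpha^{-1}\log(d/\alpha)$ independent standard normal variables. Define $u_j(z)=\Phi^{-1}([\widehat F_j(z)])-z$, where $[\cdot]$ clips to $[\alpha,1-\alpha]$. With probability at least $1-1/(2d)$, for all $j$ and $z$,

$$|u_j(z)|\le C+|z|,\qquad\int u_j^2\,\phi\le C\alpha\log(1/\alpha).$$

*Proof.* Put $p(z)=\max\{\alpha,\Phi(-|z|)\}$. Apply Bernstein's inequality on a grid with spacing at most $\alpha/32$ in $\Phi(z)$, and interpolate by monotonicity. With the stated probability, for all $j$ and $z$,

$$|\widehat F_j(z)-\Phi(z)|\le\tfrac12\sqrt{\alpha p(z)}\le\tfrac12p(z).$$

Clipping preserves this bound. Since $(\Phi^{-1})'(y)\le C/\min(y,1-y)$, we obtain

$$\big|\Phi^{-1}([\widehat F_j(z)])-\Phi^{-1}([\Phi(z)])\big|\le C\sqrt{\alpha/p(z)}\le C .$$

The square of this term has integral at most $C\alpha\log(1/\alpha)$ against $\phi$.

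The remaining error is $(|z|-z_\alpha)_+$, where $z_\alpha=\Phi^{-1}(1-\alpha)$. Its square has integral at most $C\alpha$, because $\Phi(-z_\alpha-x)\le\alpha e^{-x^2/2}$ for $x\ge0$. $\square$

## C Auxiliary Lemmas

**Lemma C.1** ([15], Remark 5.40). Let $Y\in\mathbb R^k$ satisfy $\|a^\top Y\|_{\psi_2}\le C$ for all unit vectors $a$. With probability at least $1-2e^{-x}$, the second moment matrix of $N$ independent copies is within $C'(\sqrt{(k+x)/N}+(k+x)/N)$ of $\mathbb EYY^\top$ in spectral norm. Here $C'$ depends only on $C$.

**Lemma C.2** ([13], Chapter 5). Every polynomial $P$ of degree at most two in jointly Gaussian variables satisfies $\|P\|_{L_4}\le3\|P\|_{L_2}$.

**Lemma C.3** ([4], Theorem 1). If $Y\sim N(0,R)$, where $R$ has unit diagonal and $R\preceq KI$, then for nonnegative measurable functions $f_j$,

$$\mathbb E\prod_jf_j(Y_j)\le\prod_j\big(\mathbb Ef_j(Y_j)^K\big)^{1/K}.$$

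**Lemma C.4** (Fano's inequality, [5]). For probability measures $P_1,\dots,P_N,Q$ with $N\ge2$, every estimator of the index $j$ has average error at least

$$1-\frac{\max_j\mathrm{KL}(P_j\|Q)+\log2}{\log N}.$$

Moreover, $\mathrm{KL}(P_j\|Q)\le\chi^2(P_j\|Q)$.
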